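# A Short Proof of the Rollout Guarantee for the Dynamic Traveling Salesman Problem with Stochastic Arc Costs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the guarantee of Toriello, Haskell, and Poremba (2014) for their rollout policy in the dynamic traveling salesman problem (TSP). The hypotheses are theirs: the lowest possible arc costs are positive, symmetric, and metric; no arc cost exceeds $\Gamma$ times its lowest value; and the optimal expected cost-to-go is monotone in the set of remaining cities. Their approximate linear program (ALP) then recovers at least a fraction $5/(8\Gamma)$ of every optimal expected cost-to-go. With $n$ cities to visit, the policy's expected cost is at most $1+(1-5/(8\Gamma))n$ times the optimum. The original proof imports a comparison of the ALP with the Held–Karp bound and Sebő's $8/5$ theorem for TSP paths. We prove both directly, replacing the usual analysis of narrow cuts by one rule under which spanning trees share edges. Besides linear programming duality, we quote only the classical theorems on disjoint arborescences and on $T$-joins.

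*Subject classifications:* traveling salesman problem; approximate dynamic program; rollout policy; integrality gap.

## 1. Introduction

In many routing applications, the cost of a trip becomes known only shortly before the trip begins. Toriello et al. (2014) model this with a TSP in which the salesman sees the costs of the arcs leaving a city when he arrives there. The resulting dynamic program is too large to solve, so they bound its cost-to-go from below with an ALP. Their rollout policy solves the ALP from each candidate next city and chooses the city that minimizes the observed arc cost plus this bound.

Their main guarantee, Theorem 3 of their paper, combines the two theorems that precede it. Its proof is brief because the work is done elsewhere. A theorem of Toriello (2014) compares the ALP with the Held–Karp relaxation, and a theorem of Sebő (2013) compares that relaxation with a shortest Hamiltonian path. We show that the whole argument, including these two steps, fits in about two pages.

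### 1.1. Our Contribution

Our Theorems 1–3 contain the theorems with the same numbers in Toriello et al. (2014).

*Section 3.1.* We read the Held–Karp constraints off the dual of the ALP. One argument, valid for arbitrary costs, covers both tours and the paths that the rollout policy requires.

*Section 3.2.* For symmetric metric costs, we round this dual solution to a path at most $8/5$ times as expensive. This is the main simplification. Earlier proofs identify the cuts on which a parity correction falls short, repair each shortfall, and then show that the repairs are affordable. We instead let each tree give away one copy of each of its path edges, in equal shares. Nothing is added, so there is no repair cost to estimate, and feasibility reduces to $(m-2r)^2\ge 0$.

*Section 4.* We deduce both conclusions of the rollout theorem under the original hypotheses and with the original constants.

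### 1.2. Literature Review

ALP goes back to Schweitzer and Seidmann (1985); see also de Farias and Van Roy (2003). Toriello (2014) proved that an affine ALP for the deterministic TSP is at least as strong as the Held–Karp bound, and a technical report shows that the two are equal (University of Southern California 2013). The flows in our proof of the comparison are those of the multicommodity formulations of Wong (1980) and Claus (1984).

Adding a parity correction to a spanning tree is the method of Christofides (1976), which Wolsey (1980) analyzed against the linear relaxation. For paths, An et al. (2015) introduced averaging over the trees in a decomposition of the fractional solution. They also introduced *narrow cuts*, the cuts of value below two. Sebő (2013) reached $8/5$ with two ideas that we keep. Each tree is split into the path between the endpoints and the remaining edges, and an edge that is alone in a cut in one tree is used to help other trees on that cut.

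The shortest accounts of Sebő's bound that we know are those of Gao (2015), Vygen (2016, §§1.8 and 2), and Traub (2020, §4). Vygen's is closest to ours. It has the same coefficients, and it describes Sebő's analysis as letting each path edge contribute half to its own tree and half to others. All three accounts size the repairs by the deficits of the narrow cuts and then bound their total cost. Our change is the equal-share rule, which removes the narrow cuts, the deficits, and that cost bound. The routes constructed and the constant are still Sebő's.

Better constants are known through longer arguments; see Sebő and van Zuylen (2019) and the book by Traub and Vygen (2024). Li (2026) recently obtained the tight value $3/2$, using matroid intersection and a strengthened cycle decomposition theorem. We use none of these results.

Section 2 sets out the model and the two quoted theorems, §3 bounds the ALP, and §4 treats the policy. Section 5 concludes. The appendix, which the main proof does not need, gives a further guarantee that involves no rounding.

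## 2. Problem Formulation and Preliminaries

The salesman leaves the depot $0$, visits each city of $N=\{1,\dots,n\}$ once, and returns. On reaching $i$ he observes the random vector $C_i$ of outgoing arc costs, which has compact support $\mathscr C_i$. Let $\underline c_{ij}$ and $\hat c_{ij}$ be the smallest and largest values of $c_{ij}$ on $\mathscr C_i$. As in the original model, $C_i$ is independent of the set of cities that remain when $i$ is reached. This is the only independence we use.

A *position* $(i,U)$ records the current city and the remaining cities. Either $(i,U)=(0,N)$, or $i\in N$ and $U\subseteq N\setminus i$. The optimal cost-to-go $y^*$ and its expectation $V$ satisfy

$$
y^*_{i,U}(c_i)=\begin{cases}\min_{j\in U}\{c_{ij}+V(j,U\setminus j)\},&U\ne\varnothing,\\ c_{i0},&U=\varnothing,\end{cases}
\qquad V(i,U)=\mathsf E[y^*_{i,U}(C_i)]. \tag{1}
$$

By induction, $V(i,U)$ is at most the expected cost of any fixed route from $i$ through $U$ to $0$. We call $V$ *monotone* if

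$$
V(i,U)\le V(i,U')\le V(0,N),\qquad \forall\, i\in N,\ U\subseteq U'\subseteq N\setminus i. \tag{2}
$$

This is condition (14) of Toriello et al. (2014).

In an undirected graph, the *cut* $\delta(X)$ of a nonempty proper node subset $X$ consists of the edges with exactly one end in $X$. For an edge vector $u$ and an edge set $F$, we write $u(F)=\sum_{e\in F}u_e$, and $\chi^F$ is the incidence vector of $F$. We quote two classical results.

**Fact A** (Edmonds 1973). *Suppose that in a directed multigraph at least $m$ arcs enter every nonempty node set that avoids the node $s$. Then the multigraph contains $m$ arc-disjoint spanning arborescences rooted at $s$.*

**Fact B** (Edmonds and Johnson 1973). *In a complete graph with edge lengths $d\ge0$, let $T$ be a node set of even size. Suppose $u\ge0$ satisfies $u(\delta(X))\ge1$ whenever $|X\cap T|$ is odd. Then some edge set of length at most $\langle d,u\rangle$ has $T$ as its set of odd-degree nodes.*

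## 3. Approximate Linear Program

Fix a starting position $(s,W)$ with $W\neq\varnothing$. The ALP approximates the cost-to-go by

$$
\begin{aligned}
y_{s,W}(c_s)&=\lambda_s+\sum_{k\in W}\eta_{sk}c_{sk},\\
y_{i,U}(c_i)&=\lambda_{i0}+\sum_{k\in U}(\lambda_{ik}+\eta_{ik}c_{ik}),&& i\in W,\ \varnothing\ne U\subseteq W\setminus i,\\
y_{i,\varnothing}(c_i)&=\lambda_{i0}+\eta_{i0}c_{i0},&& i\in W.
\end{aligned}
$$

It chooses $\lambda$ and $\eta$ to maximize $\mathsf E[y_{s,W}(C_s)]$ subject to

$$
y_{i,U}(c_i)\le c_{ij}+\mathsf E[y_{j,U\setminus j}(C_j)]\quad(j\in U),\qquad y_{i,\varnothing}(c_i)\le c_{i0}, \tag{3}
$$

at all of these positions and for all $c_i\in\mathscr C_i$. This is program (9) of Toriello et al. (2014), started from $(s,W)$. Denote its value by $L(s,W)$, and set $L(s,\varnothing)=\mathsf E[C_{s0}]$.

Comparing (3) with (1), induction on $|U|$ gives $y\le y^*$ for every feasible $y$. Hence

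$$
L(s,W)\le V(s,W)\quad\text{at every position.} \tag{4}
$$

For a bound in the other direction, we write $t$ for the depot in its role as destination. We regard $s$ and $t$ as different nodes even when $s=0$.

### 3.1. Comparison to the Held–Karp Bound

**Theorem 1.** *For arbitrary arc costs and $W\neq\varnothing$, there is a rational arc vector $z\ge0$ on the nodes $W\cup\{s,t\}$ such that $\langle\underline c,z\rangle\le L(s,W)$ and*

(a) *$z$ is a unit $s$–$t$ flow in which nothing enters $s$, nothing leaves $t$, and exactly one unit enters each city of $W$;*

(b) *at least one unit of $z$ enters every nonempty node set that avoids $s$.*

*In particular, $L(0,N)$ is at least the Held–Karp bound for the costs $\underline c$.*

**Proof.** Describe a *move* by a triple $(i,R,j)$. The salesman is at $i$, the nodes not yet reached are $R=U\cup t$, and he goes to $j\in U$, or to $j=t$ if $U=\varnothing$. Set $\eta=0$, which cannot increase the ALP's value, and write $\lambda_{it}=\lambda_{i0}$. What remains is the finite linear program

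$$
\max\ \lambda_s\quad\text{s.t.}\quad \ell(i,R)-\ell(j,R\setminus j)\le\underline c_{ij}\quad\text{for all moves }(i,R,j), \tag{5}
$$

where $\ell(s,W\cup t)=\lambda_s$ and $\ell(i,R)=\sum_{k\in R}\lambda_{ik}$ for $i\ne s$.

The dual of (5) puts nonnegative weights on moves. For $k\in W\cup t$, let $z^k_{ij}$ be the total weight of the moves $(i,R,j)$ with $k\in R$. The dual equation for $\lambda_s$ says that one unit of each $z^k$ leaves $s$. The equation for $\lambda_{ik}$ says that $z^k$ is conserved at $i\in W\setminus k$. No move enters $s$ or leaves $t$, and moves into $t$ have $R=\{t\}$. Thus each $z^k$ is a unit $s$–$k$ flow.

Put $z=z^t$. Every $R$ contains $t$, so $z\ge z^k$ for all $k$, and the dual objective is $\langle\underline c,z\rangle$. A set that contains $k$ and avoids $s$ receives at least one unit of $z^k$, which gives (b). Every move into $k$ has $k\in R$, and no move out of $k$ does. Hence exactly one unit of $z$ enters $k$, which gives (a).

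The dual feasible region is bounded by (a), and it contains the unit weights on the moves of any fixed route. Its equations have integer data, so it has a rational optimal vertex. By duality, the cost of that vertex equals the value of (5), which is at most $L(s,W)$.

Finally, for $(s,W)=(0,N)$, merging $s$ and $t$ turns (a) and (b) into the degree and subtour constraints of the Held–Karp relaxation. □

### 3.2. Comparison to a Fixed Route

**Lemma 1.** *Let $z\geq 0$ be rational and satisfy* (a) *and* (b). *Let $d\ge0$ be symmetric lengths on $W\cup\{s,t\}$ that satisfy the triangle inequality. Then some Hamiltonian $s$–$t$ path has length at most $\frac85\langle d,z\rangle$.*

**Proof.** Forget directions by setting $x_{\{i,j\}}=z_{ij}+z_{ji}$, so that $\langle d,x\rangle=\langle d,z\rangle$. Choose a positive integer $m$ with $mz$ integral. By (b) and Fact A, there are spanning trees $S_1,\dots,S_m$ with

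$$
\sum_a\chi^{S_a}\le mx. \tag{6}
$$

Let $P_a$ be the $s$–$t$ path in $S_a$.

*Sharing.* Each tree starts with two tokens on each of its edges. For every $a$ and every $e\in P_a$, consider the cut between the two components of $S_a\setminus e$. Tree $S_a$ divides one of its two tokens on $e$ equally among the trees that cross this cut more than once, if there are any. Tokens change owner but stay on their edge, and received tokens are not passed on. Let $p_a$ be the edge vector of tokens that $S_a$ owns afterward. No tokens were created, so

$$
\sum_a p_a\le 2mx. \tag{7}
$$

*Covering the odd cuts.* Let $T_a$ be the set of odd-degree nodes of $S_a\setminus P_a$. We claim that

$$
4x(\delta(X))+p_a(\delta(X))\ge10\qquad\text{whenever }|X\cap T_a|\text{ is odd.} \tag{8}
$$

Summing degrees over $X$ shows that such a cut contains an edge of $S_a\setminus P_a$. On that edge $S_a$ has kept both of its tokens.

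Suppose the cut does not separate $s$ from $t$. By (a) and (b), at least one unit of $z$ enters the side that contains neither, and the same amount leaves it. Thus $x(\delta(X))\ge2$, and (8) follows.

Suppose the cut separates $s$ from $t$. Then it also contains an edge of $P_a$, on which $S_a$ has kept a third token. So $S_a$ is one of the $r\ge1$ trees that cross the cut more than once, and (6) gives $x(\delta(X))\ge1+r/m$. Each of the other $m-r$ trees crosses the cut in a single edge. That edge lies on the tree's $s$–$t$ path, and deleting it splits the tree into $X$ and its complement. The tree therefore gave $S_a$ a share $1/r$ of a token on that edge. The left side of (8) is at least

$$
4\Big(1+\frac rm\Big)+3+\frac{m-r}{r}=10+\frac{(m-2r)^2}{mr}\ge10 .
$$

*Building the path.* By (8) and Fact B, some edge set $J_a$ with odd-degree nodes $T_a$ has length at most $\langle d,4x+p_a\rangle/10$. The multigraph $S_a+J_a$ is connected and has the same degree parities as $P_a$, so it has an Euler trail from $s$ to $t$. Skipping repeated nodes, and keeping $t$ for last, gives a Hamiltonian $s$–$t$ path that is no longer. By (6) and (7), the average length of these $m$ paths is at most

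$$
\Big(1+\frac4{10}+\frac2{10}\Big)\langle d,x\rangle=\frac85\langle d,z\rangle. \qquad\square
$$

## 4. Price-Directed Policies

Let $\tilde V(i,U)$ be any estimates of the expected cost-to-go. At a position $(i,U)$ with $U\ne\varnothing$, the *price-directed policy* for $\tilde V$ observes $c_i$ and moves to a city $j\in U$ that minimizes $c_{ij}+\tilde V(j,U\setminus j)$. The *rollout policy* is the case $\tilde V=L$.

**Theorem 2.** *Assume* (2), *and suppose that $\alpha V\le\tilde V\le V$ at every position, for some $\alpha\in(0,1]$. Then the price-directed policy for $\tilde V$ has expected cost at most $(1+(1-\alpha)n)V(0,N)$.*

This step was already elementary, and we only condense the argument of Toriello et al. (2014).

**Proof.** Let $\mathscr U_i$ be the set of cities remaining when the policy reaches $i$, with $\mathscr U_0=N$. Let $i^+$ be the city that follows $i$. The policy's choice, the inequality $\tilde V\le V$, and (1) give

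$$
C_{ii^+}+\tilde V(i^+,\mathscr U_{i^+})\le y^*_{i,\mathscr U_i}(C_i),
$$

where the second term is omitted on the return to the depot. Sum over $i\in N\cup0$ and take expectations. Each city of $N$ occurs once as $i^+$, and $C_i$ is independent of $\mathscr U_i$. The expected cost $K$ therefore satisfies

$$
K\le V(0,N)+\sum_{i\in N}\mathsf E\big[V(i,\mathscr U_i)-\tilde V(i,\mathscr U_i)\big]. \tag{9}
$$

Each difference is at most $(1-\alpha)V(i,\mathscr U_i)$, and hence at most $(1-\alpha)V(0,N)$ by (2). □

We can now prove the main theorem.

**Theorem 3** (Toriello et al. 2014). *Assume that*

(i) *$\underline c_{ij}>0$ and $\hat c_{ij}\le\Gamma\underline c_{ij}$ for all distinct $i,j\in N\cup0$;*

(ii) *the costs $\underline c$ are symmetric and obey the triangle inequality;*

(iii) *$V$ is monotone in the sense of* (2).

*Then at every position*

$$
\frac{5}{8\Gamma}V(s,W)\le L(s,W)\le V(s,W). \tag{10}
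$$

*Consequently, the rollout policy meets the hypotheses of Theorem 2 with $\alpha=5/(8\Gamma)$, and its expected cost is at most*

$$
\Big(1+\Big(1-\frac5{8\Gamma}\Big)n\Big)V(0,N).
$$

**Proof.** The upper bound in (10) is (4). Condition (i) forces $\Gamma\ge1$, so the lower bound holds when $W=\varnothing$, where $L=V$.

For $W\ne\varnothing$, take $z$ from Theorem 1 and apply Lemma 1 with $d=\underline c$, setting $d_{st}=0$ if $s=0$. We obtain a fixed route from $s$ through $W$ to the depot whose $\underline c$-length is at most $\frac85L(s,W)$. By (i), this route never costs more than $\Gamma$ times its $\underline c$-length. Hence $V(s,W)\le\frac85\Gamma L(s,W)$, which proves (10). Theorem 2 gives the cost bound. □

## 5. Conclusions

The rollout guarantee follows from three short arguments: the dual of the ALP is a system of flows, the trees packed into these flows can fund their parity corrections by sharing path edges, and the policy's errors add up along the tour.

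Theorem 1 also passes any better rounding result on to the policy. Replacing Lemma 1 by the theorem of Li (2026) gives $\alpha=2/(3\Gamma)$ under the same hypotheses, as Toriello et al. (2014) anticipated. Our count in (8) has no slack when $r=m/2$, and we do not know a comparably short proof of the sharper constant.

## Appendix

### A Guarantee Without Rounding

If one wants only a bound on the policy's cost, and not (10), then trees and parity can be avoided.

**Proposition 1.** *Under conditions* (i)–(iii) *of Theorem 3, the rollout policy has expected cost at most $\frac{2\Gamma}{2\Gamma+3}(n+2)V(0,N)$.*

The coefficient of $n$ is smaller than $1-5/(8\Gamma)$ when $\Gamma>15/14$, and smaller than $1-2/(3\Gamma)$ when $\Gamma>6/5$. The bound does not replace Theorem 3, which is stronger when $\Gamma$ is close to one or is large compared with $n$.

**Proof.** In the proof of Theorem 1, for each $k\in W$, the vector $z$ is the sum of the unit $s$–$k$ flow $z^k$ and the nonnegative unit $k$–$t$ flow $z-z^k$. The triangle inequality gives $L(s,W)\ge\underline c_{sk}+\underline c_{k0}$. With $\underline c_{00}=0$, it follows that

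$$
L(i,\mathscr U_i)\ge\underline c_{ii^+}+\underline c_{i^+0},\qquad\forall\, i\in N\cup0,
$$

where for the last city we use $L(i,\varnothing)\ge\underline c_{i0}$.

Let $D$ be the $\underline c$-length of the policy's tour. Routing each arc through the depot shows that $D\le2\sum_{j\in N}\underline c_{j0}$. Thus $\sum_{i\in N\cup0}L(i,\mathscr U_i)\ge\frac32D$. Add the nonnegative number $V(0,N)-L(0,N)$ to the right side of (9). Using (2) and $K\le\Gamma\,\mathsf E[D]$, we get

$$
K\le(n+2)V(0,N)-\tfrac32\mathsf E[D]\le(n+2)V(0,N)-\frac{3K}{2\Gamma}.
$$

Solving for $K$ proves the claim. □
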